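\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\U{\mathsf{U}}
\def\B{\mathsf{B}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cfb}{C_{\mathrm{fb}}}
\newcommand{\ccl}{C_{\mathrm{cl}}}

\begin{document}

\title{How Fast Must the Ligand Switch? Capacity Loss in a Simple Signal Transduction Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single, fully observed, continuous-time Markov receptor that senses its input only through binding, the sole exit from its unbound state. We limit the total variation of the input to $V$ per unit time. As $V\to\infty$, the capacity lost is of order $V^{-\min(d,3)}$, where $d$ is the length of the shortest binding cycle. We find the exact constant for the Poisson channel ($d=1$) and the two-state receptor ($d=2$), and find it within a factor $9/4$ for $d\ge3$. If instead the ligand is cleared at a large finite rate, the three exponents are $1/2$, $2/3$ and $3/4$. With feedback, the variation constraint costs nothing precisely when $V$ is at least an explicit threshold. For all such $V$, feedback strictly increases capacity.
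\end{abstract}

\section{Introduction}

A cell signals by secreting a ligand and letting it be removed, and both steps take time and material. Eckford and Thomas \cite{et13} showed that a discrete-time model of a two-state receptor reaches capacity with an iid input, and gains nothing from feedback. As the time step shrinks, however, that input changes infinitely often, and the model stops being physical \cite{te16,te16b}. How much capacity is lost when the concentration changes at a finite speed, and which property of the receptor determines the loss?

For fast inputs, we show that the answer lies in the feature on which the proof in \cite{et13} turns: a bound receptor ignores its input. A binding event gives away something about the current concentration. This wastes capacity only if the receptor recovers before the concentration has changed, so each additional step in the recovery reduces the loss by one order. The improvement ends at third order, where waiting unbound becomes a source of loss that no input can avoid without feedback. Both conclusions of \cite{et13} change in this setting: two-level iid signalling on a fixed clock is beaten by a clock that is occasionally reset at random, and feedback can remove the loss entirely.

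Earlier work falls into two groups. The first concerns receptors. The small-time-step limit of the capacity formula appears in \cite{te16,te16b}, Markov inputs are studied in \cite{te16}, and receptors with one sensitive transition, such as channelrhodopsin, are treated in \cite{et18}. The second concerns the Poisson channel, whose capacity is approached by infinitely fast switching \cite{kab78,dav80}. Upper and lower bounds are known under run-length \cite{sha91} and spectral \cite{sl93} constraints, and information rates of Markov-modulated inputs with constrained sojourn times are computed in \cite{sgk20,sk22}. To our knowledge, matching asymptotics under the constraints used here are new even for the Poisson channel.

We borrow several ideas. Bounding the filtering formula for mutual information \cite{ls} by means of a simpler filter goes back to \cite{sha91,sl93}. The triangular lower bound on the covariance of a two-valued process is classical (see \cite{shepp}). Our feedback scheme extends the one for the exponential-server queue \cite{av96}.

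\section{Models}

{\em Notation.} Logarithms are natural, and $\phi(z)=z\ln z$. We write $Y^t$ for the output strictly before time $t$. For a transmission of length $T$, and a process $\Theta_t$, let
\[
\av{\Theta}=\av{\Theta_t}=\frac1T\,\E\int_0^T\Theta_t\,dt .
\]
Inputs are held constant after time $T$. If $\Theta$ is bounded, a bounded shift of $t$ changes $\av{\Theta_t}$ by $O(1/T)$; we use this without comment.

\subsection{Physical model}

The receptor is a Markov jump process on a finite, strongly connected graph. The only transition out of the unbound state $\U$ is {\em binding}, $\U\to\B$. Its rate is the input,
\[
x(t)=k_+c(t)\in[L,H],\qquad 0\le L<H,
\]
where $c(t)$ is the ligand concentration; put $\Delta=H-L$. Every other transition has a constant rate $q_{jk}$. The receiver observes the whole path. The initial state is known and arbitrary.

A return to $\U$ is a {\em recovery}. The time from binding to recovery has distribution function $F$ and mean $m$. If the shortest directed cycle through $\U\to\B$ has $d$ edges, then
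\begin{equation}\label{eq:F}
F(s)=\frac{b\,s^{d-1}}{(d-1)!}+O(s^d),\qquad s\to0,
\end{equation}
where $b>0$ is the sum, over shortest paths from $\B$ to $\U$, of the product of the rates. The two-state receptor of \cite{et13}, with off-rate $k_-$, has $d=2$ and $b=1/m=k_-$. The channelrhodopsin model of \cite{et18} has $d=3$. We include the Poisson channel as the case $d=1$: each binding is recorded and recovery is immediate, so $F\equiv1$, $b=1$ and $m=0$.

\subsection{Mathematical model}

Capacity is the supremum of rates achievable with vanishing error probability. We consider two constraints.
\begin{itemize}
\item {\em Turnover.} Every input path on $[0,T]$ has total variation at most $VT$. The capacity is $C(V)$. With instantaneous feedback, when $X_t$ may depend on the message and $Y^t$, it is $\cfb(V)$.
\item {\em Clearance.} Ligand may be added freely, but its excess over the baseline is removed at rate $\gamma$. That is, $e^{\gamma t}(x(t)-L)$ is nondecreasing. The capacity without feedback is $\ccl(\gamma)$.
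\end{itemize}

Define
\begin{align*}
\psi(z)&=\frac{(H-z)\phi(L)+(z-L)\phi(H)}{\Delta}-\phi(z),\\
C_\infty&=\max_{L\le z\le H}\frac{\psi(z)}{1+mz}.
\end{align*}
For the two-state receptor, $C_\infty$ is the small-time-step limit found in \cite{te16,te16b}. Let $\alpha\in(L,H)$ be a maximizer, and let $D(z)=z\ln(z/\alpha)-z+\alpha$. Then
\begin{equation}\label{eq:psiD}
\psi(z)=C_\infty(1+mz)-D(z),
\end{equation}
because the difference of the two sides is affine, and it vanishes at $\alpha$ along with its derivative. In particular, $\alpha$ is unique. Since $\phi''\ge1/H$,
\begin{equation}\label{eq:quad}
\psi(z)\ge\frac{(z-L)(H-z)}{2H},\quad D(z)\ge\frac{(z-\alpha)^2}{2H}.
\end{equation}
We use the shorthand
\begin{align*}
\pi&=1/(1+m\alpha), & J&=\pi\alpha,\\
p&=(\alpha-L)/\Delta, & \sigma^2&=p(1-p)\Delta^2 .
\end{align*}
Under the constant input $\alpha$, let $Q$ be the generator and $P^*$ the stationary law. Then $\pi=P^*(\U)$, and $J$ is the rate of both bindings and recoveries.

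\section{Capacity at a finite switching speed}

Our results are expressed through the constant
\begin{equation}\label{eq:Gamma}
\Gamma_d=\frac{Jb}{(d-1)!}\int_0^1 s^{d-1}
D\Big(\alpha+\frac{\sigma^2}{\alpha}(1-s)\Big)ds .
\end{equation}
Put $\kappa=\min(d,3)$, and define positive numbers $K_\pm$ by
\[
\begin{array}{c|ccc}
 & d\le2 & d=3 & d\ge4\\ \hline
K_- & \Gamma_d & \Gamma_3+\pi\sigma^4/90 & \pi\sigma^4/90\\
K_+ & \Gamma_d & \Gamma_3+\pi\sigma^4/40 & \pi\sigma^4/40 .
\end{array}
\]
The following theorems hold for every receptor in Section II.

\begin{theorem}\label{thm:tv}
Let $\tau=2\sigma^2/(\Delta V)$. As $V\to\infty$,
\[
(K_--o(1))\,\tau^\kappa\le C_\infty-C(V)\le(K_++o(1))\,\tau^\kappa .
\]
In particular, $C(V)<C_\infty$ for every finite $V$.
\end{theorem}

\begin{theorem}\label{thm:cl}
Let $\Psi(z)=\int_L^z\psi(y)(y-L)^{-1}dy$, let $G=\pi p(1-p)\Psi(H)$, and let
\[
c_\pm=(\kappa+1)\,K_\pm^{1/(\kappa+1)}(G/\kappa)^{\kappa/(\kappa+1)} .
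\]
As $\gamma\to\infty$,
\[
c_--o(1)\le\gamma^{\kappa/(\kappa+1)}\big(C_\infty-\ccl(\gamma)\big)\le c_++o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:fb}
We have $\cfb(V)\le C_\infty$, with equality if and only if $V\ge2\pi\sigma^2$. Hence $\cfb(V)>C(V)$ for every finite $V\ge2\pi\sigma^2$.
\end{theorem}

For $d\le2$ the upper and lower constants agree. For $d\ge3$ we obtain the exact order, but not the exact constant.

We first write the loss as a sum of two nonnegative terms. We then bound the harder term from below for arbitrary inputs, and from above for finitely dependent inputs. The theorems follow from these bounds.

\subsection{An identity for the loss}

Let $X_t$ be a predictable function of a random element $W$ and, if there is feedback, of $Y^t$. Let $U_t$ indicate that the state just before $t$ is $\U$. Put $Z_t=X_t-\alpha$, $\hat X_t=\E[X_t\mid Y^t]$, and
\[
\Lambda_1=\av{U\psi(X)},\quad\Lambda_2=\av{UD(\hat X)},\quad\Lambda=\Lambda_1+\Lambda_2 .
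\]

\begin{lemma}\label{lem:loss}
With or without feedback,
\begin{equation}\label{eq:loss}
I(W;Y^T)/T=C_\infty-\Lambda+O(1/T),
\end{equation}
uniformly in the input. If $g_t$ is determined by $Y^t$, then
\begin{equation}\label{eq:test}
|\av{gUZ}|\le\|g\|_\infty\sqrt{2H\Lambda_2}.
\end{equation}
If $\Lambda\to0$ and $T\to\infty$, then
\begin{equation}\label{eq:mom}
\begin{gathered}
\av{UZ}\to0,\quad\av{U}\to\pi,\\
\av{UX}\to J,\quad\av{UZ^2}\to\pi\sigma^2 .
\end{gathered}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The binding count $N$ has intensity $UX$ when $W$ is known, and $U\hat X$ when it is not. The intensities of the other transitions are the same in both cases. By the likelihood formula for point processes \cite{ls,bre}, the information density is
\[
\int_0^T\ln(X_t/\hat X_t)\,dN_t-\int_0^TU_t(X_t-\hat X_t)\,dt .
\]
Taking expectations, and noting that $\phi+\psi$ is affine,
\[
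I(W;Y^T)/T=\av{U(\phi(X)-\phi(\hat X))}=\av{U\psi(\hat X)}-\Lambda_1 .
\]
Dynkin's formula, applied to the mean time to reach $\U$ as a function of the state, gives $\av{mUX-(1-U)}=O(1/T)$. Thus
\begin{equation}\label{eq:time}
\av{U(1+m\hat X)}=\av{U(1+mX)}=1+O(1/T),
\end{equation}
and \eqref{eq:psiD} gives \eqref{eq:loss}.

Since $\av{gUZ}=\av{gU(\hat X-\alpha)}$, \eqref{eq:test} follows from \eqref{eq:quad} and the Cauchy--Schwarz inequality. The first three limits follow from \eqref{eq:test} and \eqref{eq:time}. The last follows from \eqref{eq:quad} and
$Z^2=\sigma^2+(L+H-2\alpha)Z-(X-L)(H-X)$.
\end{IEEEproof}

By Fano's inequality, a reliable code of rate $R$ gives an admissible input with $\Lambda\le C_\infty-R+o(1)$ as $T\to\infty$. The next lemma supplies the other direction.

\begin{lemma}\label{lem:code}
Fix $T$. Suppose that a random waveform on $[0,T]$ has $I(W;Y^T)\ge RT$ from every initial state.
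\begin{enumerate}
\item If its mean total variation is less than $VT-\Delta$, then $C(V)\ge R$. The same holds for $\cfb(V)$ and a random feedback strategy meeting both conditions from every initial state.
\item If it satisfies the clearance constraint and is at least $L+\Delta e^{-\gamma\tau}$, then $\ccl(\gamma)\ge RT/(T+\tau)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Use independent copies of $W$ in $n$ successive blocks. The receiver sees the state at the start of each block, so the information density $\imath$ is a sum over blocks. Given the past, each summand has one of finitely many integrable laws, with mean at least $RT$. Hence $\Pr[\imath\le n(R-\epsilon)T]\to0$. By Shannon's bound \cite{sh57}, a random code with $M$ words has mean error at most $\Pr[\imath\le\ln M+c]+e^{-c}$ for every $c>0$. This gives all rates below $R$.

In case 1, each junction adds at most $\Delta$ to the variation. By the same law of large numbers, the total exceeds $nVT$ with vanishing probability. An encoder that freezes its input rather than exceed this budget is admissible, and its error probability still vanishes. In case 2, precede each block by the fixed waveform $L+\Delta e^{-\gamma t}$, $0\le t<\tau$. All jumps at junctions are then upward.
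\end{IEEEproof}

\subsection{A lower bound on the loss}

There is no feedback in this subsection or the next. Let $P_t$ be the law of the state given the input, and $u_t=P_t(\U)$. For $d=1$, $u\equiv1$. For $d\ge2$,
\begin{equation}\label{eq:master}
P_t'=P_tQ+u_tZ_t(\mathbf e_\B-\mathbf e_\U),
\end{equation}
where $\mathbf e_j$ is a unit row vector. Thus $u$ is Lipschitz, uniformly in the input, and $u'\ge-Hu$.

Let $S_t$ and $A_t$ be the times since the last binding and the last recovery, taken to be infinite if there was none. For $d\ge2$, given the input, their joint density on $\{U_t=1\}$ is
\begin{equation}\label{eq:SA}
u_{t-s}X_{t-s}F'(s-a)\,e^{-\int_{t-a}^tX},\quad0<a<s<t .
\end{equation}
For every $d$, the density of $S_t$ on $\{U_t=1\}$ is therefore
\begin{equation}\label{eq:S}
u_{t-s}X_{t-s}F(s)(1+O(s)),\quad 0<s<t ,
\end{equation}
the case $d=1$ being immediate. For $d\ge2$, that of $A_t$ is
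\begin{equation}\label{eq:A}
r_{t-a}\,e^{-\int_{t-a}^tX},\qquad r_t=\sum_{j\ne\U}P_t(j)q_{j\U}.
\end{equation}

A transmitter might try to save its variation for times when the receptor is likely to be unbound. The following lemma, proved in the appendix, shows that an input with small loss cannot predict those times.

\begin{lemma}\label{lem:forget}
Without feedback, if $\Lambda\to0$ and $T\to\infty$, then $\av{|P_t-P^*|}\to0$.
\end{lemma}

We may thus replace $u_t$ by $\pi$ in the average of any bounded functional of the input, with a uniform error $o(1)$. With \eqref{eq:mom}, this gives
\begin{equation}\label{eq:mom2}
\av{Z}\to0,\quad\av{Z^2}\to\sigma^2,\quad\av{\psi(X)}\to0 .
\end{equation}

\begin{lemma}\label{lem:conv}
Consider inputs without feedback such that $\Lambda\to0$, and numbers $\tau\to0$ with $T\ge\tau^{-2}$. Suppose that
\begin{equation}\label{eq:vario}
\av{(X_{t+s}-X_t)^2}\le2\sigma^2s/\tau+o(1)
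\end{equation}
uniformly for $0\le s\le\tau$. Then $\Lambda_2\ge(K_--o(1))\tau^\kappa$.
\end{lemma}
\begin{IEEEproof}
All errors are uniform for $s,a\in[0,\tau]$. By \eqref{eq:mom2} and \eqref{eq:vario},
\begin{equation}\label{eq:tri}
k(s):=\av{Z_tZ_{t+s}}\ge\sigma^2(1-s/\tau)-o(1).
\end{equation}
Regard $t$ as uniform on $[0,T]$. We apply Jensen's inequality on two disjoint events. Both events, and the variables $S_t$ and $A_t$, are determined by $Y^t$, so $X_t$ and $\hat X_t$ have the same conditional means below.

{\em Just after a binding.} On $\{U_t=1,S_t\le\tau\}$, \eqref{eq:S} shows that $S_t$ has density $(J+o(1))F(s)$. It also shows that the mean of $X_t$ given $S_t=s$ is
\[
\frac{\av{u_tX_tX_{t+s}}}{\av{u_tX_t}}+o(1)=\alpha+\frac{k(s)}{\alpha}+o(1).
\]
The function $D$ is convex, continuous and nonnegative on $[L,H]$, and it increases from zero on $[\alpha,H]$. By \eqref{eq:F} and \eqref{eq:tri}, this event contributes at least $(\Gamma_d-o(1))\tau^d$ to $\Lambda_2$. This settles $d\le2$.

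{\em Just after a recovery.} Let $d\ge3$. On the event $\{U_t=1,\ A_t\le\tau<S_t\}$, let $w(a)$ be the density of $A_t$, and let $h(a)$ be the mean of $X_t$ given $A_t=a$. By \eqref{eq:SA}, excluding $S_t\le\tau$ changes \eqref{eq:A} by at most $HF(\tau)=O(\tau^2)$. Lemma \ref{lem:forget} gives $\av{|r-J|}\to0$, so $w(a)=J+o(1)$. Put $\zeta(a)=e^{\alpha a}w(a)(h(a)-\alpha)$. Then
\begin{align*}
\zeta(a)&=\av{r_tZ_{t+a}\,e^{-\int_t^{t+a}Z}}+O(\tau^2)\\
&=\av{r_tZ_{t+a}}-J\int_0^ak(s)\,ds+o(\tau).
\end{align*}
Since $d\ge3$, we have $q_{\B\U}=0$. By \eqref{eq:master}, $r_t'$ is then a fixed linear function of $P_tQ=(P_t-P^*)Q$, so $\av{|r'|}\to0$. Replacing $r_t$ by $r_{t+a}$ therefore costs only $o(\tau)$, and
\begin{equation}\label{eq:zeta}
\zeta(a)=\av{rZ}-J\int_0^ak(s)\,ds+o(\tau).
\end{equation}
Here $\av{rZ}=J\av{Z}+o(1)\to0$. Thus $h(a)\to\alpha$, and
\begin{equation}\label{eq:wD}
w(a)D(h(a))=(1+o(1))\,\zeta(a)^2/(2\alpha J).
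\end{equation}

The term $\av{rZ}$ in \eqref{eq:zeta} does not depend on $a$. For $0\le v\le v'\le1$, \eqref{eq:tri} therefore gives
\[
\zeta(v\tau)-\zeta(v'\tau)\ge J\sigma^2\tau\,\frac{(1-v)^2-(1-v')^2}{2}-o(\tau).
\]
For $v$ uniform on $[0,1]$, the variance of $(1-v)^2/2$ is $1/20-1/36=1/45$. Hence
\begin{align*}
\int_0^\tau\zeta^2&\ge\frac\tau2\int_0^1\!\!\int_0^1(\zeta(v\tau)-\zeta(v'\tau))^2dv\,dv'\\
&\ge(1/45-o(1))J^2\sigma^4\tau^3 .
\end{align*}
By \eqref{eq:wD}, this event contributes at least $(\pi\sigma^4/90-o(1))\tau^3$. Adding the two contributions proves the lemma.
\end{IEEEproof}

\subsection{An upper bound on the loss}

For $\rho:[0,\infty)\to[0,1]$ vanishing beyond $1$, define
\begin{align*}
K[\rho]={}&\one_{d\le3}\frac{Jb}{(d-1)!}\int_0^1s^{d-1}D\Big(\alpha+\frac{\sigma^2}{\alpha}\rho(s)\Big)ds\\
&+\one_{d\ge3}\frac{\pi\sigma^4}{2}\int_0^1\Big(\int_s^1\rho\Big)^2ds .
\end{align*}
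This is increasing in $\rho$, and equals $K_+$ for $\rho(s)=(1-s)^+$.

\begin{lemma}\label{lem:ach}
Fix such a $\rho$ and a number $M$. For each small $\tau$, let $X$ be a stationary input with covariance function $k$. Assume that:
\begin{enumerate}
\item $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+M\tau}$ are independent;
\item as $\tau\to0$, $k(s\tau)\to\sigma^2\rho(s)$ for each $s$, and $\E\psi(X_0)\to0$;
\item the mean of $X$ is $\bar x=\alpha+\int_0^\infty k$.
\end{enumerate}
Then, from any initial state, as $\tau\to0$,
\begin{align*}
\limsup_{T\to\infty}\Lambda_2&\le(K[\rho]+o(1))\tau^\kappa,\\
\limsup_{T\to\infty}\Lambda_1&\le(\pi+o(1))\,\E\psi(X_0).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\ell=M\tau$ and $t>2\ell$. Let $\mathcal G$ be generated by the input and output up to time $t-2\ell$. By convexity, replacing $\hat X_t$ with $\tilde X_t=\E[X_t\mid\mathcal G,Y^t]$ can only increase $\Lambda_2$. If $t_i$ are the binding times in the window $(t-2\ell,t)$, Bayes' rule gives
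\[
\tilde X_t=\frac{\E[X_t\mathcal L\mid\mathcal G]}{\E[\mathcal L\mid\mathcal G]},\qquad
\mathcal L=e^{-\int_{t-2\ell}^tUX}\prod_iX_{t_i}.
\]
These expectations are over the input, with the output path held fixed. For $0\le s\le2\ell$,
\begin{equation}\label{eq:cov}
\E[X_t\mid\mathcal G]=\bar x,\quad\mathrm{Cov}(X_t,X_{t-s}\mid\mathcal G)=k(s).
\end{equation}
Indeed, for $s\le\ell$ the pair is independent of $\mathcal G$. For $s>\ell$, $X_t$ is independent of $(\mathcal G,X_{t-s})$, and $k(s)=0$. We divide $\{U_t=1\}$ according to the number of bindings in the window.

{\em No binding.} Within the window, the receptor was unbound for exactly the last $\min(A_t,2\ell)$ units of time. Expanding $\mathcal L$, and using \eqref{eq:cov} and assumption 3,
\[
\tilde X_t=\alpha+\int_{A_t}^\infty k+O(\tau^2).
\]
If $A_t>\ell$, as always happens here when $d=1$, then $D(\tilde X_t)=O(\tau^4)$. For $d\ge2$, the time-averaged density of $A_t$ is at most $\av{r}=\av{UX}+O(1/T)$, by \eqref{eq:A}. Up to $O(\tau^4+1/T)$, the contribution to $\Lambda_2$ is at most
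\[
\frac{\av{UX}}{2\alpha}\int_0^\ell\Big(\int_a^\infty k\Big)^2da .
\]

{\em One binding, at $t-s$.} The exponential in $\mathcal L$ is $1+O(\tau)$, so $\tilde X_t=\bar x+k(s)/\bar x+O(\tau)$. By \eqref{eq:S} and bounded convergence, the contribution is at most
\[
\av{UX}\int_0^{2\ell}F(s)D\Big(\alpha+\frac{\sigma^2}{\alpha}\rho(s/\tau)\Big)ds+o(\tau^d).
\]

{\em Two or more bindings.} Two complete cycles must fit in the window. This has probability at most $(2\ell HF(2\ell))^2=O(\tau^{2d})$, which is $o(\tau^\kappa)$.

Using only $\av{UX}\le H$, these estimates show that $\Lambda\to0$ as $T\to\infty$ and then $\tau\to0$. So $\av{UX}\to J$ by \eqref{eq:mom}, and rescaling the integrals gives the first claim. For the second, $u_t\le u_{t-\ell}+O(\tau)$, the variable $u_{t-\ell}$ is independent of $X_t$, and $\av{u}\to\pi$.
\end{IEEEproof}

We need a finitely dependent process that nearly attains \eqref{eq:tri}. A slotted iid process with a uniformly random phase has the right covariance, but its phase persists forever. We therefore reset the clock at rare random times.

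Fix an integer $n\ge1$ and $\theta\in(0,1)$. Let {\em resets} form a Poisson process of rate $1/n$ on $\mathbb R$. Each reset carries its own iid Bernoulli($\theta$) bits, numbered $0,\dots,n^2-1$. Define $\xi_t$ as follows.
\begin{itemize}
\item If the last reset was at $t-a$ with $a<n^2$, then $\xi_t$ is its bit number $\lfloor a\rfloor$. The interval on which one bit is used is a {\em slot}.
\item Otherwise the clock is {\em idle}. Then $\xi_t=1$ if and only if an independent Poisson process of rate $\ln(1/\theta)$ has no point in $(t-1,t]$.
\end{itemize}
The process is stationary, and $\xi_t$ depends only on the marked points in $(t-n^2,t]$. The clock is idle with probability $e^{-n}$. Slots and idle periods begin at total rate
\[
\sum_{j=0}^{n^2}n^{-1}e^{-j/n}\le1+1/n .
\]
Given the resets, every $\xi_t$ is Bernoulli($\theta$). Two values are conditionally independent unless they share a slot, or are both idle and less than one unit apart; in those cases they are positively correlated. The correlation function $\rho_n$ therefore vanishes for $s\ge1$, and
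\[
0\le\rho_n(s)\le(1+1/n)(1-s)+e^{-n},\quad0\le s\le1 .
\]
Downward switches, and so also upward switches, occur at a rate at most
\[
\nu_n(\theta)=(1+1/n)\theta(1-\theta)+e^{-n}\theta\ln(1/\theta).
\]
From now on, $\rho_n$ and $\nu_n$ without an argument $\theta$ refer to $\theta=p$. Thus
\begin{equation}\label{eq:n}
\nu_n\to p(1-p),\qquad\limsup_{n\to\infty}K[\rho_n]\le K_+ .
\end{equation}
On any bounded interval the law of $\xi$ is continuous in $\theta$ in total variation, as is seen by coupling the bits and thinning the Poisson process.

\subsection{Proofs of the theorems}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tv}]
For achievability, fix $n$, put $\tau_n=2\Delta\nu_n(1+1/n)/V$, and take $X_t=L+\Delta\xi_{t/\tau_n}$. The quantity $\E X_0-\int_0^\infty k$ is continuous in $\theta$, and equals $L+\Delta\theta+O(\tau_n)$. By the intermediate value theorem, it equals $\alpha$ for some $\theta=p+o(1)$. Lemma \ref{lem:ach} now applies with $\rho=\rho_n$, and $\Lambda_1=0$. The mean variation per unit time is at most $2\Delta\nu_n(\theta)/\tau_n$, which is less than $V$ for large $V$. By Lemmas \ref{lem:loss} and \ref{lem:code},
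\[
C_\infty-C(V)\le(K[\rho_n]+o(1))\tau_n^\kappa .
\]
Let $V\to\infty$ and then $n\to\infty$. By \eqref{eq:n}, $\tau_n/\tau\to1$, and the upper bound on the loss follows.

For the converse, choose for each $V$ an admissible input with $T\ge\tau^{-2}$ and $\Lambda\le C_\infty-C(V)+\tau^4$. By the first part, $\Lambda\to0$. Every path satisfies $\int_0^T|X_{t+s}-X_t|\,dt\le sVT$, so
\[
\av{(X_{t+s}-X_t)^2}\le\Delta Vs=2\sigma^2s/\tau .
\]
Lemma \ref{lem:conv} gives the lower bound. Since $C(V)$ is nondecreasing, it is below $C_\infty$ for every finite $V$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cl}]
We use the elementary identity
\begin{equation}\label{eq:min}
\min_{\tau>0}\Big(\frac{G}{\gamma\tau}+K_\pm\tau^\kappa\Big)=c_\pm\gamma^{-\kappa/(\kappa+1)} .
\end{equation}

For achievability, let $\tau$ be the minimizer for $K_+$, which is of order $\gamma^{-1/(\kappa+1)}$. Fix $n$, and take
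\[
X_t=L+\Delta\max\Big\{e^{-\gamma\tau},\ \sup_{y\ge0}e^{-\gamma y}\xi_{(t-y)/\tau}\Big\}.
\]
This satisfies the conditions on paths in case 2 of Lemma \ref{lem:code}. Only $y\le\tau$ matters, so its dependence range is at most $(n^2+1)\tau$. Also $\E|X_0-L-\Delta\xi_0|=O(1/(\gamma\tau))$, which tends to zero uniformly in $\theta$. As before, we can choose $\theta=p+o(1)$ so that Lemma \ref{lem:ach} applies with $\rho=\rho_n$.

Each downward switch starts one decay, and
$\int_0^\infty\psi(L+\Delta e^{-\gamma y})\,dy=\Psi(H)/\gamma$. Hence
\[
\E\psi(X_0)\le\frac{\nu_n(\theta)\Psi(H)}{\gamma\tau}+\psi(L+\Delta e^{-\gamma\tau}).
\]
The last term is smaller than any power of $1/\gamma$, so
\[
C_\infty-\ccl(\gamma)\le(1+o(1))\Big(\frac{\pi\nu_n\Psi(H)}{\gamma\tau}+K[\rho_n]\tau^\kappa\Big).
\]
Now use \eqref{eq:n} and \eqref{eq:min}.

For the converse, choose admissible inputs with $T\ge\gamma^3$ and $\Lambda\le C_\infty-\ccl(\gamma)+1/\gamma$. Then $\Lambda\to0$. Since $(z-L)\Psi'(z)=\psi(z)$, the constraint makes $\Psi(X_t)+\gamma\int_0^t\psi(X)$ nondecreasing on $[0,T]$. Writing $\delta_t=\Psi(X_{t+s})-\Psi(X_t)$, we obtain
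\[
|\delta_t|\le\delta_t+2\gamma\int_t^{\min(t+s,T)}\psi(X_y)\,dy .
\]
Because $u$ is Lipschitz, $\av{u\delta}=O(s+1/T)$. Also $u_t\le e^{Hs}u_y$ for $t\le y\le t+s$. Therefore
\begin{equation}\label{eq:delta}
\av{u|\delta|}\le2\gamma se^{Hs}\Lambda_1+O(s+1/T).
\end{equation}
For each $\epsilon>0$ there is a constant $c_\epsilon$ such that, on $[L,H]^2$,
\begin{align*}
(z-z')^2\le{}&\Delta^2|\Psi(z)-\Psi(z')|/\Psi(H)\\
&+\epsilon+c_\epsilon(\psi(z)+\psi(z')).
\end{align*}
Indeed, this holds with $c_\epsilon=0$ near the four corners, and elsewhere $\psi(z)+\psi(z')$ is bounded away from zero.

Now define $\tau=G/(\gamma\Lambda_1+\ln\gamma)$. Then $\tau\to0$, and $T\ge\tau^{-2}$ for large $\gamma$. The last inequality, \eqref{eq:delta}, \eqref{eq:mom2} and Lemma \ref{lem:forget} give, uniformly for $s\le\tau$,
\[
\av{(X_{t+s}-X_t)^2}\le\frac{2\Delta^2\gamma\Lambda_1s}{\pi\Psi(H)}+o(1)\le\frac{2\sigma^2s}{\tau}+o(1).
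\]
By Lemma \ref{lem:conv},
\[
\Lambda\ge\frac{G}{\gamma\tau}-\frac{\ln\gamma}{\gamma}+(K_--o(1))\tau^\kappa ,
\]
and \eqref{eq:min} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fb}]
Lemma \ref{lem:loss} gives $\cfb(V)\le C_\infty$. Consider the following two-level strategy, with $W$ comprising all of its random choices.
\begin{itemize}
\item Start at $H$ with probability $p$, and otherwise at $L$.
\item While the receptor is unbound, switch from $L$ to $H$ at rate $\alpha-L$.
\item Immediately after a binding at level $H$, switch to $L$ with probability $1-\alpha/H$.
\end{itemize}
Let $(w_L,w_H)$ be the unnormalized posterior weights of the current level, omitting factors due to insensitive transitions. They do not change outside $\U$. During a wait in $\U$,
\[
w_L'=-\alpha w_L,\qquad w_H'=(\alpha-L)w_L-Hw_H .
\]
At a binding they become $(Lw_L+(H-\alpha)w_H,\ \alpha w_H)$. The vector $(1-p,p)$ is an eigenvector of both maps, with eigenvalues $-\alpha$ and $\alpha$. Hence $\hat X\equiv\alpha$, and $\Lambda=0$.

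Upward switches have mean rate $\av{U}(1-p)(\alpha-L)$, so the mean variation per unit time tends to $2\pi\sigma^2$. By Lemma \ref{lem:code}, $\cfb(V)=C_\infty$ for $V>2\pi\sigma^2$. Holding the input constant for an arbitrarily small fraction of the time extends this to $V=2\pi\sigma^2$.

Conversely, suppose $\cfb(V)=C_\infty$, and take admissible strategies with $T\to\infty$ and $\Lambda\to0$. Fix $s\in(0,1)$. Let $U_{t,s}$ indicate that $U_t=1$ and no binding occurs in $[t,t+s)$. It is determined by $Y^{t+s}$, and vanishes unless $U_{t+s}=1$. So \eqref{eq:test} gives $\av{U_{t,s}Z_{t+s}}\to0$. On the other hand, compensating the first binding after $t$,
\begin{align*}
\av{U_{t,s}Z_t}&=\av{UZ}-\int_0^s\av{U_{t,y}Z_tX_{t+y}}\,dy\\
&=-\pi\sigma^2s+O((1+V)s^2)+o(1).
\end{align*}
Here we used $\av{|U_{t,y}-U_t|}\le Hy$, $\av{|X_{t+y}-X_t|}\le Vy$ and \eqref{eq:mom}. The upward variation of a path is at most $(VT+\Delta)/2$, so
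\[
\av{U_{t,s}(Z_{t+s}-Z_t)}\le\av{(X_{t+s}-X_t)^+}\le Vs/2+o(1).
\]
Thus $\pi\sigma^2s\le Vs/2+O((1+V)s^2)$. Letting $s\to0$ gives $V\ge2\pi\sigma^2$. The last claim follows from Theorem \ref{thm:tv}.
\end{IEEEproof}

\subsection{Comparison with the iid input}

We return to the input that is optimal in \cite{et13}.

\begin{proposition}\label{prop:iid}
Let the input take iid values in $\{L,H\}$ on consecutive slots of length $\tau$, with any probabilities. As $\tau\to0$, its information rate falls short of $C_\infty$ by at least
\[
(1-o(1))\Big[\frac{Jb\,D(\alpha+\sigma^2/\alpha)}{(d+1)!}\,\tau^d+\frac{\pi\sigma^4}{24\alpha}\,\tau^2\Big].
\]
\end{proposition}
\begin{IEEEproof}
We may assume $\Lambda\to0$. By \eqref{eq:mom2}, the input mean $\bar x$ tends to $\alpha$ and its variance tends to $\sigma^2$. Since $u$ is Lipschitz, a fraction $\pi+o(1)$ of the slots begin in $\U$. The filter $\hat X$ depends only on the output in the current slot. Consider offset $y$ within a slot that begins in $\U$.

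If there has been no binding, then $\hat X=\bar x-\sigma^2y+o(\tau)$. This case has overall probability $\pi+o(1)$. The variance of $y$ is $\tau^2/12$, which gives the second term. If there has been exactly one binding and a recovery, then $\hat X\to\alpha+\sigma^2/\alpha$. This case has overall probability $(J+o(1))\int_0^yF$. Averaging over $y$ gives the first term.
\end{IEEEproof}

When its loss vanishes, this input has mean variation $(2\sigma^2+o(1))/(\Delta\tau)$ per unit time, so $\tau$ has the same meaning as in Theorem \ref{thm:tv}. By strict convexity of $D$, the first term alone exceeds $\Gamma_d\tau^d$. The fixed clock thus increases the loss by at least a constant factor for $d\le2$, and by a full order for $d\ge3$.

For example, the Poisson channel with $[L,H]=[0,1]$ has $\alpha=1/e$, and evaluating \eqref{eq:Gamma} gives
\[
C(V)=\frac1e-\frac{4e-e^2-1}{2e^4\,V}+o(1/V).
\]
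The coefficient is about $0.0227$, whereas the iid input loses at least $(e-1)/e^4\approx0.0315$. For the two-state receptor, the loss is of second order:
\begin{align*}
&\lim_{V\to\infty}V^2\big(C_\infty-C(V)\big)\\
&\quad=\frac{4\sigma^4\alpha k_-^2}{\Delta^2(\alpha+k_-)}\int_0^1sD\Big(\alpha+\frac{\sigma^2}{\alpha}(1-s)\Big)ds .
\end{align*}
With feedback, this receptor reaches $C_\infty$ exactly when $V\ge2\sigma^2k_-/(\alpha+k_-)$.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:forget}]
The case $d=1$ is trivial, so let $d\ge2$. We first show that local averages of $Z$ are small, and then use the master equation.

The density $F'$ is smooth and positive on $(0,\infty)$. Let $\chi$ be continuous with compact support in $(0,1)$. For small $\epsilon>0$, apply \eqref{eq:test} with the bounded function
\[
g_t=\frac{\chi(S_t)\,\one\{A_t\le\epsilon\}}{\epsilon F'(S_t)},
\]
taken to be zero when $S_t$ is outside the support of $\chi$. By \eqref{eq:SA},
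\[
\av{gUZ}=\int_0^1\chi(s)\av{u_tX_tZ_{t+s}}\,ds+O(\epsilon+1/T),
\]
where the constant depends on $\chi$. Taking the limit along the sequence of inputs, and then letting $\epsilon\to0$, gives
\begin{equation}\label{eq:weak}
\int_0^1\chi(s)\av{u_tX_tZ_{t+s}}\,ds\to0 .
\end{equation}
The averages are uniformly bounded, so \eqref{eq:weak} extends to every integrable $\chi$. Since $u$ is Lipschitz and $\av{uZ}=\av{UZ}\to0$, we also have
\begin{equation}\label{eq:weak2}
\av{u_tZ_{t+s}}=O(s)+o(1).
\end{equation}

Fix $\eta\in(0,1)$, and put $\bar Z_t=\eta^{-1}\int_0^\eta Z_{t+y}\,dy$. Expanding the square, and moving the argument of $u$ by at most $\eta$,
\[
\av{u\bar Z^2}=\frac{2}{\eta^2}\int_0^\eta(\eta-s)\av{u_tZ_tZ_{t+s}}\,ds+O(\eta)+o(1).
\]
Substitute $Z_t=X_t-\alpha$. By \eqref{eq:weak} and \eqref{eq:weak2}, the right side is $O(\eta)+o(1)$, with a constant independent of $\eta$.

From any state, the receptor reaches $\U$ within one unit of time with probability bounded away from zero. It then stays for a unit of time with probability at least $e^{-H}$. So $u_t$ is bounded away from zero for $t\ge1$, whatever the input. Hence
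\begin{equation}\label{eq:Zbar}
\av{\bar Z^2}=O(\eta)+o(1).
\end{equation}

Let $v=\mathbf e_\B-\mathbf e_\U$. Its entries sum to zero and $Q$ is irreducible, so $ve^{Qt}$ and its derivative are $O(e^{-ct})$ for some $c>0$. By \eqref{eq:master},
\[
P_t-P^*=O(e^{-ct})+\int_0^tZ_s\,u_s\,ve^{Q(t-s)}\,ds .
\]
The difference $\bar Z_s-Z_s$ is the derivative of $\eta^{-1}\int_0^\eta(\eta-y)Z_{s+y}\,dy$, which is $O(\eta)$. Integration by parts shows that replacing $Z$ by $\bar Z$ changes the last display by $O(\eta)$, uniformly in $t$. With \eqref{eq:Zbar},
\[
\av{|P_t-P^*|}=O\big(\eta+\av{|\bar Z|}+1/T\big)=O(\sqrt\eta)+o(1).
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{IEEEproof}

\end{document}
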